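# On sampling compositions of an integer into many large parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung, Graham and Yau showed that $O(n^3T^2\ln T)$ steps of their lazy Neumann walk produce a composition of $T$ into $n$ parts with small relative pointwise error. We determine how far this can be improved. If $n\to\infty$ and $T/n\to\infty$, then $(e+o(1))T^2$ steps are necessary and sufficient. In the same range, the walk has a cutoff at $T^2$ in total variation and at $e\,p^{-1/(p-1)}T^2$ in $L^p$ for each fixed $1<p<\infty$, and the Neumann eigenvalue is asymptotic to $n/(4T^2)$. For all $T\ge n\ge2$, we find the relative pointwise mixing time up to absolute constant factors. The results also hold for the walk that rejects illegal moves, which is the mean-field zero-range process.

## 1. Introduction

To draw a nearly uniform element of a large set by running a Markov chain, one has to decide when to stop. A bound on the dominant eigenvalue gives a number of steps that is safe, but does not say how many of those steps are needed. The difference can be large when the error is measured by the relative pointwise distance $\Delta$, which requires every element to receive nearly its correct probability.

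Chung, Graham and Yau [CGY96] gave bounds of this kind for walks on contingency tables, compositions and knapsack solutions. For compositions of $T$ into $n$ parts, their eigenvalue bound has order $1/(n^2T^2)$. They deduce, for $T>cn^{5/2}$, that $\Delta<\epsilon$ after $O(n^2T^2(n\ln T+\ln 1/\epsilon))$ steps. They also record a conjecture of Diaconis and Saloff-Coste that the factor $n^2T^2$ can be replaced by $nT+T^2$.

Later work treats the variant in which illegal moves are rejected, known as the mean-field zero-range process. Morris [M06] found the order of its eigenvalue (see also [G09] for the fluid limit). His theorem confirms the conjecture. For $T\ge n$ and fixed $\epsilon$ it gives $O(T^2\ln(2T/n))$ steps, which is the best earlier bound for $\Delta$ that we know. Merle and Salez [MS19] located the total variation cutoff when $T/n$ stays bounded, at a time corresponding to $T^2+2nT$ lazy steps, and Hermon and Salez [HS20] extended this to more general jump rates. There are also general criteria for the existence of a cutoff, in $L^p$ with $p>1$ [CS08] and for non-negatively curved diffusions [S25], but they do not give its location.

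In this paper we suppose that $n$ and $T/n$ both tend to infinity, at arbitrary rates. We prove that $(e-o(1))T^2$ steps are needed to make $\Delta$ small, and that this lower bound is attained. We also locate the cutoff in every $L^p$, including total variation, and find the asymptotic values of the eigenvalue and the logarithmic Sobolev constant. The same chain occurs in [CGY96] as the walk on $2\times n$ tables with first row sum $T$ and all column sums at least $T$, and as the knapsack walk with unit weights. Our lower bounds therefore limit the estimates for those problems as well.

The constants have a simple explanation. Started near a vertex of the simplex, the walk spreads like a Gaussian in a cone, with squared radius about $t$ after $t$ steps. It reaches the bulk of the simplex at time $T^2$. At that moment its density at the vertex is still too large by a factor of about $e^{n/2}$, and this density decays like $t^{-n/2}$. Most of the work lies in showing that no other starting point does worse.

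The precise statements follow the definitions in the next section.

## 2. Background

For $n\ge2$, let
$$S=S(n,T):=\{x\in\mathbb Z^n: x_i\ge0,\ x_1+\cdots+x_n=T\},\qquad \sigma:=1+T/n .$$
(Requiring positive parts replaces $T$ by $T-n$, which does not affect Theorems 1 and 2.) Let $\pi$ be the uniform distribution on $S$. Norms $\|\cdot\|_p$, inner products and variances of functions refer to $\pi$, and $|\cdot|$ applied to a vector is Euclidean length. We write $m(x)$ for the number of nonzero coordinates of $x$. Since $|S|=\binom{T+n-1}{n-1}$,
$$\max\Big\{\sigma^{n-1},\frac{T^{n-1}}{(n-1)!}\Big\}\le|S|\le\Big(\frac{e\sigma n}{n-1}\Big)^{n-1}.\tag{1}$$

Both of our walks first choose one of the $n(n-1)$ moves $e_i-e_k$ uniformly. If the move leaves $S$, the *rejecting walk* stays put. The *Neumann walk* of [CGY96] instead continues from the outside point to a uniformly chosen neighbor in $S$. The neighbors in $S$ of an outside point $x+e_i-e_j$ are the $m(x+e_i)$ points obtained by lowering a nonzero coordinate of $x+e_i$. Hence, for $i\ne k$ and $x_k>0$,
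$$P(x,x+e_i-e_k)=\begin{cases}\dfrac1{(n-1)\,n}&\text{for the rejecting walk},\\[2mm] \dfrac1{(n-1)\,m(x+e_i)}&\text{for the Neumann walk}.\end{cases}\tag{2}$$
Both matrices are symmetric. **Throughout, $P$ denotes either one.**

Put $\mathcal E(f):=\langle f,(I-P)f\rangle$ and $\operatorname{Ent}(f^2):=\pi(f^2\ln f^2)-\pi(f^2)\ln\pi(f^2)$. The eigenvalue and the logarithmic Sobolev constant are
$$\lambda_S:=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f},\qquad \gamma_S:=\inf_f\frac{\mathcal E(f)}{\operatorname{Ent}(f^2)} .$$
As in [CGY96], we count steps of the lazy walk $\overline P:=(I+P)/2$. Let $h_t(x,y):=\overline P^{\,t}(x,y)/\pi(y)$ and
$$\Delta_p(t):=\max_x\|h_t(x,\cdot)-1\|_p .$$
Thus $\Delta:=\Delta_\infty$ is the relative pointwise distance, and $\Delta_1$ is twice the total variation distance. Each $\Delta_p$ is nonincreasing in $t$. By symmetry and the Cauchy–Schwarz inequality,
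$$\Delta(2t)=\Delta_2(t)^2.\tag{3}$$

The letter $C$ denotes absolute constants, which may change from line to line. Asymptotic notation refers to an arbitrary sequence of pairs $(n,T)$ with
$$n\to\infty,\qquad T/n\to\infty .\tag{$*$}$$
Define $\tau_p:=e\,p^{-1/(p-1)}$ for $1<p<\infty$, with the limiting values $\tau_1=1$ and $\tau_\infty=e$.

**Theorem 1.** *Assume $(*)$. Fix $1\le p\le\infty$ and $\tau>0$, and let $t\sim\tau T^2$.*

(i) *Suppose $\tau<\tau_p$. If $p=1$ then $\Delta_1(t)\to2$, and if $p>1$ then*
$$\frac1n\ln\Delta_p(t)\to\frac12\Big(1-\frac1p\Big)\ln\frac{\tau_p}{\tau}.$$

(ii) *If $\tau>\tau_p$ then $\Delta_p(t)\to0$.*

**Theorem 2.** *Under $(*)$, we have $\lambda_S\sim n/(4T^2)$ and $\gamma_S\sim e/(2T^2)$.*

**Theorem 3.** *For all $T\ge n\ge2$ and $0<\epsilon\le1/2$, the least $t$ with $\Delta(t)<\epsilon$ lies between two positive absolute constants times*
$$T^2\Big(1+\frac1n\ln\frac1\epsilon\Big).$$

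By (3) and monotonicity, the case $p=\infty$ of Theorem 1 follows from the case $p=2$. We therefore take $p<\infty$ from now on, and write $\theta:=1-1/p$.

## 3. The lower bounds

Fix a starting point $x^*\in S$, and set
$$R(x):=|x-x^*|^2,\qquad Z(x):=\sum_{k:\,x_k=0}x_k^* .$$
Note that $R\le2T^2$ on $S$. Let $\delta$ be the change in $R$ during one step of $P$ from $x$, so that $|\delta|\le6T$.

**Claim 1.** We have
$$\mathbb E\delta\le\frac{2n}{n-1}-\frac{2Z(x)}n .\tag{4}$$
If all parts of $x^*$ are at least $b\ge1$, then also
$$\mathbb E\delta^2\ge\frac{8R(x)}n-\frac{8TZ(x)}n\Big(\frac T{nb}+2\Big).\tag{5}$$

**Proof.** Put $a=x-x^*$. Then $\sum_ia_i=0$ and $\sum_{k:x_k>0}a_k=Z(x)$. The move $e_i-e_k$ changes $R$ by $2(a_i-a_k+1)$. For the rejecting walk this gives $\mathbb E\delta=2m(x)/n-2Z(x)/(n-1)$, which implies (4).

For the Neumann walk, fix $i$ and sum the change in $R$ over the nonzero coordinates $k$ of $x+e_i$, where $k=i$ contributes $0$. The sum is $2m(x+e_i)(a_i+1)-2(1+Z(x+e_i))$. Therefore
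$$\mathbb E\delta=\frac2{n-1}\Big(n-\sum_i\frac{1+Z(x+e_i)}{m(x+e_i)}\Big).\tag{6}$$
Now (4) follows from $m\le n$ and $\sum_iZ(x+e_i)=(n-1)Z(x)$.

For either walk, each legal move has probability at least $1/n^2$. Hence
$$\frac{n^2}4\,\mathbb E\delta^2\ge\sum_{k:\,x_k>0}\big(R+n(a_k-1)^2-1\big).$$
The sum of $(a_k-1)^2$ over all $k$ is $R+n$, and the terms with $x_k=0$ contribute at most $4TZ$. So the right side is at least $2nR-(n-m(x))R-4nTZ$. Since $n-m(x)\le Z/b$ and $R\le2T^2$, we obtain (5). ∎

We shall also use the fact that, for $y\ge0$,
$$\pi(x_1\ge T-y)\le\Big(\frac{y+n}T\Big)^{n-1}.\tag{7}$$
Indeed, for an integer $y\le T$ the left side equals $\prod_{j=1}^{n-1}\frac{y+j}{T+j}$.

Now assume $(*)$, and choose
$$b=\lceil\sqrt{T/n}\,\rceil,\qquad x^*=(T-(n-1)b,\ b,\dots,b).$$
Since $nb=o(T)$, inequality (7) gives, uniformly in $v\ge0$,
$$\pi(R\le v^2T^2)\le(v+o(1))^{n-1}.\tag{8}$$
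The maximum of $ve^{-Av^2}$ is $(2eA)^{-1/2}$. Thus, for each fixed $A>0$,
$$\pi\big(e^{-AnR/T^2}\big)=\int_0^\infty2Anv\,e^{-Anv^2}\,\pi(R\le v^2T^2)\,dv\le(2eA)^{-n/2}e^{o(n)}.\tag{9}$$

*The lower bound for $p>1$.* Fix $A>0$, and let $g_\alpha:=e^{-\alpha R}$ for $0\le\alpha\le An/T^2$. The following estimates are uniform in $\alpha$ and $x$. Since $\alpha|\delta|=o(1)$,
$$\frac{\overline Pg_\alpha}{g_\alpha}\ge1-\frac\alpha2\,\mathbb E\delta+(1-o(1))\frac{\alpha^2}4\,\mathbb E\delta^2 .$$
Insert (4) and (5). The terms involving $Z$ add up to at least
$$\frac{\alpha Z}n\Big(1-2A\Big(\frac1b+\frac{2n}T\Big)\Big),$$
which is eventually nonnegative. Also $\alpha^2R/n=O(\alpha)$ and $\alpha=o(1)$. It follows that
$$\overline Pg_\alpha\ge\exp\Big(-(1+o(1))\alpha+\frac{2\alpha^2R}n\Big)g_\alpha\ge e^{-(1+o(1))\alpha}g_{\alpha'},\qquad \alpha':=\frac{\alpha}{1+2\alpha/n}.$$
Iterate this $t\sim\tau T^2$ times, starting from $\alpha_0=An/T^2$. The successive exponents satisfy $1/\alpha_j=1/\alpha_0+2j/n$, so $\sum_{j<t}\alpha_j=\frac n2\ln(1+2A\tau)+o(n)$. As $R(x^*)=0$, we get
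$$\langle h_t(x^*,\cdot),g_{\alpha_0}\rangle=\overline P^{\,t}g_{\alpha_0}(x^*)\ge(1+2A\tau)^{-n/2}e^{-o(n)}.$$
By (9), $\|g_{\alpha_0}\|_{1/\theta}\le(2eA/\theta)^{-\theta n/2}e^{o(n)}$. Taking $A=(p-1)/(2\tau)$ and applying Hölder's inequality, we conclude that
$$\|h_t(x^*,\cdot)\|_p\ge p^{-n/2}\Big(\frac{ep}\tau\Big)^{\theta n/2}e^{-o(n)}=\Big(\frac{\tau_p}\tau\Big)^{\theta n/2}e^{-o(n)}.\tag{10}$$

*The lower bound for $p=1$.* Let $X_s$ be the lazy walk from $x^*$. By (4), $R(X_t)$ is at most $tn/(n-1)$ plus a martingale of mean zero. We show that this martingale has variance $O(tT^2/n)$.

For the rejecting walk, $\mathbb E\delta^2=O(T^2/n)$ at every point, since $|a|^2\le2T^2$. For the Neumann walk, put $W(x):=\sum_i1/m(x+e_i)\ge1$. Then (2) gives
$$\mathbb E\delta^2\le\frac8{n-1}\Big(\sum_i(a_i+1)^2+W\sum_ka_k^2\Big)=O(T^2W/n).$$
Since $Z\ge n-m$, equation (6) gives $\mathbb E\delta\le\frac{2n}{n-1}(2-W)$. As $\mathbb ER(X_t)\ge0$, this forces $\sum_{s<t}\mathbb EW(X_s)\le2t$, and the variance bound follows.

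By Chebyshev's inequality, $R(X_t)\le(\tau+o(1))T^2$ with probability $1-o(1)$. If $\tau<1$, this event has $\pi$-measure $o(1)$ by (8). So $\Delta_1(t)\to2$.

*Upper bounds on $\lambda_S$ and $\gamma_S$.* Let $\pi_k:=\pi(x_1=k)$. One step of $P$ raises $x_1$ with probability at most $1/(n-1)$. Thus, for $f(x)=F(x_1)$,
$$\mathcal E(f)\le\frac1{n-1}\sum_{k<T}\pi_k\,(F(k+1)-F(k))^2.\tag{11}$$
Fix $0<v<1$. Let $(\psi_k)$ be a tent function centered at $\lfloor(1-v)T\rfloor$, with half-width $\lceil T/\sqrt n\rceil$ and $\sum\psi_k^2=1$. Take $F(k)=\psi_k/\sqrt{\pi_k}$, so that $\pi(f^2)=1$. We have
$$\frac{\pi_k}{\pi_{k+1}}=1+\frac{n-2}{T-k},\qquad \sum_k(\psi_{k+1}-\psi_k)^2=O(n/T^2).$$
Therefore
$$\mathcal E(f)\le\frac1{n-1}\sum_k\Big(\sqrt{\tfrac{\pi_k}{\pi_{k+1}}}\,\psi_{k+1}-\psi_k\Big)^2=(1+o(1))\frac n{4v^2T^2}.$$
By (7), the support of $f$ has measure at most $(v+o(1))^{n-1}$. Hence $\operatorname{Var}f=1-o(1)$ and $\operatorname{Ent}(f^2)\ge n(\ln(1/v)-o(1))$. Letting $v\uparrow1$ for $\lambda_S$, and taking $v=e^{-1/2}$ for $\gamma_S$, we obtain
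$$\lambda_S\le(1+o(1))\frac n{4T^2},\qquad\gamma_S\le(1+o(1))\frac e{2T^2}.\tag{12}$$

*The lower bound in Theorem 3.* Start instead at $x^*=Te_1$. By (4), $\mathbb ER(X_t)\le2t$. So for $t\le T^2/32$, the first part of $X_t$ exceeds $T/2$ with probability at least $3/4$. By symmetry $\pi(x_1>T/2)\le1/2$, and thus $\Delta(t)\ge1/2$.

Next, $\operatorname{Var}x_1=\frac{(n-1)T(T+n)}{n^2(n+1)}$. For $T\ge n$, (11) therefore gives $\lambda_S\le\frac{6n}{T(T+n)}\le\frac32$. The eigenvalues of $\overline P$ are nonnegative, so taking the trace shows that
$$\Delta(t)\ge(1-\lambda_S/2)^t\ge e^{-6nt/T^2}.$$
These two estimates prove the lower bound.

We remark that (4) also limits the method of [CGY96], which rests on the inequality $\lambda_S\ge\frac1{2t}\sum_x\min_yH_t(x,y)$ for the heat kernel $H_t:=e^{-t(I-P)}$. Every $x\in S$ has $x_1\le T/2$ or $x_2\le T/2$. Taking $y=Te_1$ or $y=Te_2$ accordingly, and using (4) with Markov's inequality, we see that the sum is at most $32t/T^2$. So even exact knowledge of $H_t$ cannot yield more than $\lambda_S\ge16/T^2$ in this way. Under $(*)$, this falls short of the truth by a factor of order $n$.

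## 4. The Neumann eigenvalue

We now show that all of these bounds are attained. Call $\{x,y\}\subset S$ an edge if $y-x$ is a move, and define
$$D(f):=\frac1{n|S|}\sum_{\text{edges}}(f(x)-f(y))^2,\qquad u(f):=\sigma^2D(f).$$
By (2), both walks satisfy
$$\mathcal E(f)\ge D(f)/(n-1).\tag{13}$$
For $z\in S^-:=S(n,T-1)$, write $f_i(z):=f(z+e_i)$ and $\bar f:=\frac1n\sum_if_i$. Each edge has the form $\{z+e_i,z+e_j\}$ for a unique $z$, so
$$D(f)=\frac1{|S|}\sum_{z\in S^-}\sum_i(f_i(z)-\bar f(z))^2.$$
A *field* is a map $\xi:S^-\to\mathbb R^n$ with $\sum_i\xi_i=0$. Its divergence at $x\in S$ is
$$\operatorname{div}\xi(x):=-\sum_{i:\,x_i>0}\xi_i(x-e_i).$$

**Claim 2.** Let $\pi(f^2)=1$ and $d,M>0$. Suppose that for every $x$ in the support of $f$ we have $\operatorname{div}\xi(x)\ge d$, and $|\xi(x-e_i)|\le M$ whenever $x_i>0$. Then
$$2\sqrt{D(f)}+D(f)\ge d/M .$$

**Proof.** Since $\sum_i\xi_i=0$,
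$$d\le\pi(f^2\operatorname{div}\xi)=-\frac1{|S|}\sum_z\sum_i\xi_i\big(2\bar f(f_i-\bar f)+(f_i-\bar f)^2\big).$$
Only points $z$ with $|\xi(z)|\le M$ contribute. Also $\sum_z\bar f^{\,2}\le\frac1n\sum_z\sum_if_i^2\le|S|$. Now apply the Cauchy–Schwarz inequality. ∎

Let $\mu:=\min D(f)/\operatorname{Var}f$. The first assertion of the next claim is Morris's bound [M06], which comes out of the same argument as the second. The proof follows one extra particle, in the spirit of the couplings used in [M06], [MS19] and [HS20].

**Claim 3.** For all $n\ge2$ and $T\ge1$, we have $\mu\ge1/(72\sigma^2)$. Under $(*)$, $\mu\ge(1-o(1))/(4\sigma^2)$.

**Proof.** The operator belonging to $D$ is
$$Lf(x)=\frac1n\sum_{k:\,x_k>0}\sum_j\big(f(x)-f(x-e_k+e_j)\big).$$
Let $L^-$ be the same operator on $S^-$. Choose a nonconstant $f$ with $Lf=\mu f$, and put $g_i=f_i-\bar f$. Evaluating at $z+e_i$ gives
$$\mu f_i=L^-f_i+\mathbf 1_{\{z_i=0\}}\,g_i .$$
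Multiply by $g_i$ and sum. Since $\sum_ig_i=0$,
$$\mu\sum_i\sum_zg_i^2=\sum_i\sum_z\big(g_i\,L^-g_i+\mathbf 1_{\{z_i=0\}}\,g_i^2\big).$$
So for some $i$, say $i=1$, the function $g_1$ is nonzero and the inner sum on the right is at most $\mu\sum_zg_1^2$.

Define $G$ on $S$ by $G(z+e_1)=g_1(z)$, with $G=0$ on $\{x_1=0\}$. The edges inside $\{x_1>0\}$ correspond to the edges of $S^-$. Each $z$ with $z_1=0$ accounts for $n-1$ further edges, which lead to $\{x_1=0\}$. Therefore $D(G)\le\mu\,\pi(G^2)$.

For a positive integer $K$, or $K=\infty$, consider the field
$$\xi_j(z)=\min(z_j+1,K)\quad(j\ge2),\qquad\xi_1=-\sum_{j\ge2}\xi_j .$$
If $x_1>0$, then $\operatorname{div}\xi(x)=\#\{j\ge2:x_j<K\}\ge n-1-T/K$. Moreover,
$$|\xi|^2\le(T+n)^2+(T+n)\min(K,T+n).$$
Apply Claim 2 to $G/\|G\|_2$. The choice $K=\infty$ gives $2\sqrt\mu+\mu\ge1/(\sqrt8\,\sigma)$, which implies the first assertion. The choice $K=\lceil T/\sqrt n\rceil$ gives $2\sqrt\mu+\mu\ge(1-o(1))/\sigma$, which implies the second because $\sigma\to\infty$. ∎

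Together with (12) and (13), this proves that $\lambda_S\sim n/(4T^2)$.

## 5. The basic entropy estimate

The upper bounds on mixing take three steps.

(a) We bound $\operatorname{Ent}(f^2)$ in terms of $u(f)$, up to a constant factor, for all $n$ and $T$.

(b) We apply (a) inside a random block of $o(n)$ coordinates to find the sharp constant.

(c) We integrate the resulting inequality along the heat flow.

The blocks in (b) play the same role as in the theory of hydrodynamic limits [GPV88].

Let $f\ge0$ with $\pi(f^2)=1$, and let $X$ have distribution $\nu=f^2\pi$. Then $\operatorname{Ent}(f^2)=\ln|S|-\mathsf H(X)$, where $\mathsf H$ is Shannon entropy. For $2\le r\le n$, let $B$ be a uniform $r$-subset of the coordinates, independent of $X$. Put
$$N_B:=\sum_{i\in B}X_i,\qquad\sigma_B:=1+N_B/r,\qquad S_B:=S(r,N_B).$$
Given $B$ and the coordinates of $X$ outside $B$, the remaining coordinates have a distribution on $S_B$. Let $\mathsf H_B$ be its entropy. Let $D_B$ be the form $D$ of $S_B$, evaluated at the square root of its density with respect to the uniform distribution. These are random variables.

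**Claim 4.** We have
$$\mathbb E\sigma_B=\sigma,\qquad\mathbb ED_B=\frac{r-1}{n-1}D(f),\qquad\frac{\mathsf H(X)}{n-1}\ge\frac{\mathbb E\mathsf H_B}{r-1}.$$

**Proof.** The first identity is clear. For the second, note that $nD(f)$ is the sum of $(\sqrt{\nu(x)}-\sqrt{\nu(y)})^2$ over all edges. Likewise, $r\,\mathbb E(D_B\mid B)$ is this sum over the edges whose two changing coordinates lie in $B$. A given edge is included with probability $r(r-1)/(n(n-1))$.

The third statement is a form of Han's inequality [H78]. Generate $B$ by choosing a coordinate $i$ and then $r-1$ others. Since $X_i$ is determined by the other coordinates, and conditioning reduces entropy, the chain rule gives
$$\mathbb E(\mathsf H_B\mid B)\le\sum_{j\in B\setminus\{i\}}\mathsf H(X_j\mid X_k:k<j,\ k\ne i).$$
The same sum over all $j\ne i$ equals $\mathsf H(X)$. Each such $j$ lies in $B$ with probability $(r-1)/(n-1)$. ∎

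**Claim 5.** Let $n\ge2$, $T\ge0$ and $\pi(f^2)=1$, and put $u=u(f)$. Then
$$\frac1n\sum_i\mathbb E(X_i+1)^{-1/2}\le C(1+u)^{1/4}\sigma^{-1/2},\tag{14}$$
$$\operatorname{Ent}(f^2)\le Cn\,u^{1/3}.\tag{15}$$

**Proof.** The case $T=0$ is trivial. Since $D(|f|)\le D(f)$, we may assume $f\ge0$.

Take $r=2$, and list $B=\{I,J\}$ in random order. Here $S_B$ is a path with $N_B+1$ points. Let $(\nu_k)$ be the conditional distribution on this path. By the Cauchy–Schwarz inequality, its largest value satisfies
$$M_B\le\frac1{N_B+1}+\sum_k|\nu_{k+1}-\nu_k|\le\frac1{N_B+1}+3\sqrt{D_B}.\tag{16}$$
Given $X$ and $I$, the mean of $N_B+1$ is at least $\sigma$. Also $\mathbb E(N_B+1)^2\le3(2T^2/n+1)\le6n\sigma^2$. Hence, for every integer $k$,
$$\sigma\Pr(X_I=k)\le\mathbb E\big[(N_B+1)\mathbf 1_{\{X_I=k\}}\big]\le\mathbb E\big[(N_B+1)M_B\big]\le1+3\sqrt{6n\sigma^2\,\mathbb ED_B}.$$
By Claim 4, it follows that $\Pr(X_I=k)\le\zeta:=C\sqrt{1+u}/\sigma$. Thus
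$$\mathbb E(X_I+1)^{-1/2}\le\int_0^\infty\min(1,\zeta/y^2)\,dy=2\sqrt\zeta,$$
which is (14).

Since $N_B\ge X_I$ and $\mathbb ED_B\le u/\sigma^2$, inequalities (14) and (16) give $\mathbb E\sqrt{M_B}\le C(1+u)^{1/4}\sigma^{-1/2}$. Now $\mathsf H_B\ge-\ln M_B$, so Jensen's inequality yields $-\mathbb E\mathsf H_B\le\ln(C\sqrt{1+u}/\sigma)$. By Claim 4 and (1),
$$\operatorname{Ent}(f^2)\le n\ln\big(C\sqrt{1+u}\,\big).$$
This proves (15) for $u\ge1$. By homogeneity, it also shows that $\operatorname{Ent}(g^2)\le Cn(\pi(g^2)+u(g))$ for every real function $g$. We combine this with Rothaus's inequality [R85], which states that for every real function $g$,
$$\operatorname{Ent}(g^2)\le\operatorname{Ent}\big((g-\pi(g))^2\big)+2\operatorname{Var}g .\tag{17}$$
Since $\operatorname{Var}f\le72u$ by Claim 3, we obtain $\operatorname{Ent}(f^2)\le Cnu$. This proves (15) for $u\le1$. ∎

## 6. The sharp constant

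Assume $(*)$. Let $K:=\lceil T/\sqrt n\rceil$ and
$$Y(x):=\frac1T\sum_i\min(x_i,K)\in[0,1].$$
Roughly, $Y$ is the fraction of the total that is not held in exceptionally large parts. This one quantity controls both $u(f)$ and the entropy.

**Claim 6.** Consider a sequence of functions $f$ with $\pi(f^2)=1$ and $u(f)=O(1)$. Suppose that $Y\to v$ uniformly on their supports. Then $v>0$, and
$$u(f)\ge\frac1{4v^2}-o(1)\qquad\text{if }v<1,\tag{18}$$
$$\frac1n\operatorname{Ent}(f^2)\le\ln\frac1v+o(1).\tag{19}$$

**Proof.** We may again assume $f\ge0$. Suppose first that $v<1$, and fix a number $a>v/(1-v)$. Define
$$\phi(k)=\min(k,K)-a(k-K)_+,\qquad\bar\phi(z)=\frac1n\sum_i\phi(z_i),\qquad\xi_i(z)=\phi(z_i)-\bar\phi(z).$$
Since $\phi(0)=0$,
$$\operatorname{div}\xi(x)=-(n-m(x))\,\bar\phi(x)+\Big(1-\frac1n\Big)\sum_{i:\,x_i>0}\big(\phi(x_i)-\phi(x_i-1)\big).$$
On the support of $f$, the number $\bar\phi(x)=\frac Tn(Y-a(1-Y))$ is eventually at most $-1$. Each term in the last sum equals $1$, except for at most $T/K\le\sqrt n$ terms that equal $-a$. So $\operatorname{div}\xi\ge n-o(n)$ on the support. For $x$ in the support we also have
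$$|\xi(x-e_i)|\le\sqrt{KT}+aT(1-Y(x))=(a(1-v)+o(1))\,T.$$
As $D(f)=o(1/\sigma)$, Claim 2 gives $\liminf u(f)\ge(2a(1-v))^{-2}$. Let $a\downarrow v/(1-v)$. Since $u(f)$ is bounded, this shows that $v>0$, and it proves (18).

To prove (19), take blocks of size $r=\lceil n^{3/4}\rceil$. Applying (15) on $S_B$ gives
$$\mathsf H_B\ge\ln|S_B|-Cr\,(\sigma_B^2D_B)^{1/3}.$$
By Hölder's inequality and Claim 4,
$$\mathbb E(\sigma_B^2D_B)^{1/3}\le(\mathbb E\sigma_B)^{2/3}(\mathbb ED_B)^{1/3}\le\big(u(f)\,r/n\big)^{1/3}=o(1).$$

It remains to estimate $V:=\frac1{r-1}\ln|S_B|-\ln\sigma$. Given $X$, the sum $\sum_{i\in B}\min(X_i,K)$ has mean $Y(X)\,rT/n$. Its variance is at most $rKT/n=o((rT/n)^2)$. So there is an event of probability $1-o(1)$ on which $N_B\ge(v-o(1))\,rT/n$. On this event, (1) and Stirling's formula give $V\ge\ln(ev)-o(1)$.

Off this event, (1) still gives
$$V\ge\ln(\sigma_B/\sigma)\ge-4(\sigma/\sigma_B)^{1/4}.$$
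Since $\sigma_B$ is the average of $X_i+1$ over $B$, convexity and (14) show that $\mathbb E(\sigma/\sigma_B)^{1/2}=O(1)$. By the Cauchy–Schwarz inequality, the exceptional event contributes at least $-o(1)$ to $\mathbb EV$. Altogether, Claim 4 gives
$$\frac{\mathsf H(X)}{n-1}\ge\ln(ev\sigma)-o(1).$$
On the other hand, $\frac1{n-1}\ln|S|\le\ln(e\sigma)+o(1)$ by (1). Subtracting proves (19). ∎

For $\eta\ge0$ and $s>0$, define
$$\beta_\eta(s):=\sup\Big\{\frac1n\operatorname{Ent}(f^2)-s\,u(f)\ :\ \pi(f^2)=1,\ \pi(f\ne0)\le e^{-\eta n}\Big\}.$$
This is nonincreasing in $s$. By (15), for all $n$ and $T$,
$$\beta_\eta(s)\le C/\sqrt s.\tag{20}$$

**Claim 7.** Under $(*)$, for fixed $\eta>0$ and $s>0$,
$$\limsup\beta_\eta(s)\le\frac12\ln\frac2{es},\qquad\limsup\beta_0(s)\le\max\Big\{0,\frac12\ln\frac2{es}\Big\}.$$

**Proof.** We localize in $Y$, using the IMS formula from the theory of Schrödinger operators. Let $\ell=\lceil n^{1/4}\rceil$. Choose functions $\chi_0,\dots,\chi_\ell$ on $[0,1]$ with $\sum\chi_j^2=1$, each supported in an interval of length $2/\ell$, such that the vector $\chi=(\chi_j)$ is $2\ell$-Lipschitz. Overlapping cosine arches have these properties.

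Given $f$ with $\pi(f^2)=1$, put $f^{(j)}=\chi_j(Y)f$. For every edge,
$$\sum_j\big(f^{(j)}(x)-f^{(j)}(y)\big)^2=(f(x)-f(y))^2+f(x)f(y)\,|\chi(Y(x))-\chi(Y(y))|^2.$$
The function $Y$ changes by at most $1/T$ along an edge, and all degrees are less than $n^2$. Hence
$$\sum_ju(f^{(j)})\le u(f)+2n\sigma^2\ell^2/T^2=u(f)+o(1).$$
By convexity, $\operatorname{Ent}(f^2)\le\sum_j\operatorname{Ent}((f^{(j)})^2)$. Thus, up to $o(1)$, the supremum $\beta_\eta(s)$ is attained by a function on whose support $Y$ varies by at most $2/\ell$. This holds for $\eta=0$ as well.

If the upper limit in question is $-\infty$, there is nothing to prove. Otherwise, pass to a subsequence that realizes it. By (15), the localized functions have bounded $u$. After passing to a further subsequence, Claim 6 applies to them with some $v\in(0,1]$.

If $v<1$, the limit is at most
$$\ln\frac1v-\frac s{4v^2}\le\frac12\ln\frac2{es}.$$
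If $v=1$, then (19) shows that the entropy is $o(n)$, and the limit is at most $0$. This second case cannot occur for $\eta>0$, because the condition on the support forces the entropy to be at least $\eta n$. ∎

We can now finish Theorem 2. Let $g$ be nonconstant, and put $f=(g-\pi(g))/\sqrt{\operatorname{Var}g}$. Claim 3 gives $u(f)\ge1/72$. By (17) and Claim 7 with $s=2/e$,
$$\frac{\operatorname{Ent}(g^2)}{\operatorname{Var}g}\le n\Big(\frac2e\,u(f)+o(1)\Big)+2\le\Big(\frac2e+o(1)\Big)n\,u(f),$$
uniformly in $g$. By (13), $\mathcal E(g)/\operatorname{Var}g\ge(1-o(1))\,n\,u(f)/T^2$. Hence $\gamma_S\ge(1-o(1))\,e/(2T^2)$, which matches (12).

## 7. The upper bounds

We use Gross's method of differentiating an $L^q$ norm with a varying exponent [G75]. Bakry, Concordet and Ledoux [BCL97] used this method to obtain sharp heat kernel constants for diffusions. Here we apply it only to the part of the density above a high level, so that the support condition in Claim 7 holds.

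Fix $1<p<\infty$, $\tau>0$ and $\eta>0$, and let $x\in S$. For $0\le w\le\theta$, define
$$q=\frac1{1-w},\qquad k_w=|S|\,H_{w\tau T^2/(2\theta)}(x,\cdot),\qquad F_w=(k_w-e^{\eta n})_+ .$$
By Markov's inequality, $\pi(F_w\ne0)\le e^{-\eta n}$. We wish to bound $\|F_\theta\|_p$, so we may suppose that $F_\theta\ne0$. Then every $F_w$ is nonzero, since $\max k_w$ is nonincreasing.

The function $\Phi(w):=\ln\|F_w\|_q$ is continuous, is continuously differentiable for $w>0$, and satisfies $\Phi(0)\le0$. With $f=(F_w/\|F_w\|_q)^{q/2}$, differentiation gives
$$\Phi'(w)=\operatorname{Ent}(f^2)-\frac{\tau T^2}{2\theta}\cdot\frac{\langle F_w^{q-1},(I-P)k_w\rangle}{\|F_w\|_q^q}.$$
Write the inner product as a sum over edges. Along each edge, the increment of $k_w$ has the same sign as that of $F_w$ and is at least as large in absolute value. Moreover, for $y,z\ge0$,
$$(y^{q-1}-z^{q-1})(y-z)\ge\frac{4(q-1)}{q^2}\,(y^{q/2}-z^{q/2})^2 .$$
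This is the Stroock–Varopoulos inequality, and it follows by applying Cauchy–Schwarz to $\int_z^ys^{q/2-1}ds$. Since $(q-1)/q^2=w(1-w)$, we deduce from (13) that
$$\Phi'(w)\le n\,\beta_\eta\Big(\frac{2\kappa\tau\,w(1-w)}\theta\Big),\qquad\kappa:=\frac{T^2}{n(n-1)\sigma^2}.\tag{21}$$

Under $(*)$ we have $\kappa\to1$. By (20), the right side of (21), divided by $n$, is bounded above by a fixed integrable function of $w$. Fatou's lemma, Claim 7 and the monotonicity of $\beta_\eta$ now give, uniformly in $x$,
$$\limsup\frac1n\ln\|F_\theta\|_p\le\frac12\int_0^\theta\ln\frac{\theta}{e\tau\,w(1-w)}\,dw=\frac12\Big(\theta\ln\frac e\tau-\frac{\ln p}p\Big)=\frac\theta2\ln\frac{\tau_p}\tau .\tag{22}$$
Finally, $\|k_\theta\|_p\le e^{\eta n}+\|F_\theta\|_p$, and $\eta$ can be taken arbitrarily small.

To return to discrete time, observe that $\overline P^{\,t}$ is a binomial mixture of the powers $P^j$, while $H_{t/2}$ is a Poisson mixture. For $j\le t$, the ratio of the two weights is
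$$\frac{\binom tj2^{-t}}{e^{-t/2}(t/2)^j/j!}=\frac{\Pr(\mathrm{Poisson}(t/2)=t-j)}{\Pr(\mathrm{Poisson}(t)=t)}\le C,$$
by Stirling's formula. Thus $\overline P^{\,t}\le CH_{t/2}$ entry by entry. The norms are nonincreasing in time, and the bound (22) is continuous in $\tau$. So for $t\sim\tau T^2$,
$$\max_x\|h_t(x,\cdot)\|_p\le\max\Big\{1,\Big(\frac{\tau_p}\tau\Big)^{\theta n/2}\Big\}\,e^{o(n)}.\tag{23}$$

**Proof of Theorem 1.** The left side of (23) differs from $\Delta_p(t)$ by at most $1$. So (10) and (23) prove (i) for $1<p<\infty$. The case $p=1$ of (i) was proved in Section 3.

For (ii), let $1<p<\infty$ and $t_0=\lceil\tau_pT^2\rceil$. By (23), $\Delta_p(t_0)\le e^{o(n)}$. The operator $g\mapsto\overline P^{\,j}g-\pi(g)$ has norm at most $e^{-\lambda_Sj/2}$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^p$ is at most $2e^{-c_p\lambda_Sj}$ for some $c_p>0$. Taking $j=t-t_0$ and using Theorem 2, we get
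$$\Delta_p(t)\le\exp\big(-c_p(\tau-\tau_p)\,n/4+o(n)\big)\to0.$$
The case $p=1$ follows because $\Delta_1\le\Delta_p$ and $\tau_p\to1$ as $p\downarrow1$. ∎

**Proof of Theorem 3.** Only the upper bound remains. For $T\ge n$ we have $\kappa\ge1/4$, and Claim 3 with (13) gives $\lambda_S\ge n/(288T^2)$. Repeat the derivation of (21) with $p=2$, $\tau=1$ and $F_w=k_w$, so that $\beta_0$ replaces $\beta_\eta$. Integrating (20) and comparing with the lazy walk gives $\Delta_2(T^2)\le e^{Cn}$. By (3), for every $j\ge0$,
$$\Delta(2T^2+2j)\le\exp\Big(2Cn-\frac{nj}{288\,T^2}\Big).$$
This is less than $\epsilon$ once $j>288\,T^2\big(2C+\frac1n\ln\frac1\epsilon\big)$. ∎
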